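# Minimax dating of covariance change points in Gaussian sequences with jumps in the mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study change points in the covariance matrix of independent $p$-dimensional Gaussian vectors whose mean is unknown and piecewise constant. The covariance regimes have eigenvalues in $[1/2,2]$, last at least $\Delta$ dates, and differ by a Frobenius norm between $\eta\le 1/2$ and $1$. The mean jumps at most $K$ times in any $\Delta$ dates, with arbitrary sizes and spacings, and $\Delta$ and $K$ are known. Up to logarithmic factors, we show that detection is possible exactly when $\Delta\eta^2\gtrsim p+pK^{3/2}/\Delta+K^2/\Delta$, and that the minimax localization error is then
$$h_0+\min\Big\{K\sqrt{h_0},\ \frac{K+p^{1/2}K^{3/4}}{\eta}\Big\},\qquad h_0=\frac1{\eta^2}+\frac{p^2}{\Delta\eta^4}.$$
The estimator attaining this rate also recovers the number of change points, but uses an exhaustive search. A polynomial-time variant recovers that number when $K^{3/2}/\Delta$ is replaced by $K/\sqrt\Delta$ in the detection condition. A lower bound for low-degree polynomials gives evidence that this loss is unavoidable.

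**Key words**: Low-degree polynomials, Mean shifts, Minimax localization, Moment matching, Structural breaks.

## 1 Introduction

Breaks in second-order moments are usually studied for centered observations. In applications the first-order moments move as well, and level shifts, additive outliers and variance changes are easily confused (Tsay, 1988). The difficulty grows with the dimension, since a shift of the mean can then be large in one direction and still be invisible in the norm of an observation.

One line of research assumes a constant mean. Wang et al. (2021) and Moen (2024) obtained minimax results for covariance changes measured in operator norm. For the Frobenius norm, Cai and Ma (2013) showed that a one-sample test needs of order $p/\eta^2$ observations. Lin and Poignard (2026) estimate multiple change points by an adaptive Group Fused LASSO applied to the matrices $X_tX_t^\top$. For centered mixing sequences, and under conditions on the estimated number of breaks, they guarantee a localization error of larger order than $p^2\log(pT)/\eta^2$. They conclude by asking for a treatment of jumps in both the first and the second moments.

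Another line of work searches for both kinds of change at once: see Cui et al. (2025), Cen and Cho (2026) and Luo et al. (2026). The last authors obtain the optimal localization rate in operator norm. They count every change of the mean as a change point, subject to the same spacing and size conditions as a change of the covariance. This leaves open how well a covariance break can be dated when the mean has many jumps that are too close or too small to be found.

For $p=1$, that question is related to variance estimation under a sparse mean (Comminges et al., 2021). In high dimension, the closest results concern robust testing. Diakonikolas and Kane (2021) showed that a constant fraction of arbitrary outliers raises the sample size needed to test a covariance matrix from $p$ to $p^2$. Canonne et al. (2023) determined the cost of testing a Gaussian mean under oblivious and adaptive contamination, and found a statistical–computational gap. These works do not consider localization. Their lower bounds also use arbitrary outliers, whereas a jump of the mean leaves the noise intact and only adds a positive semi-definite matrix to the second moment.

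We answer the question for independent Gaussian observations with bounded eigenvalues and covariance jumps of Frobenius norm at most one. First, we construct an estimator which, given $\Delta$ and $K$, recovers the number of covariance breaks and dates each of them. Second, we prove that its signal condition and its localization error are optimal up to logarithmic factors. In particular, the cost of the mean jumps can grow polynomially with the dimension. Third, we give a polynomial-time version under a stronger signal condition, together with a low-degree lower bound for that condition.

Section 2 describes the model and the procedure, and Section 3 states the minimax results. Section 4 deals with computation and Section 5 concludes. The proofs are in the appendices.

***Notation:*** We write $\langle A,B\rangle=\mathrm{tr}(A^\top B)$, and $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms. The letters $c$ and $C$ denote positive absolute constants, $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Intervals of indices contain integers only. A *contrast* is a vector with entries in $\{0,\pm1\}$ that sum to zero. We set $\ell=\log T$.

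## 2 Framework

We observe $X_1,\dots,X_T\in\mathbb R^p$ with means $\mu_t$ and covariance matrices $\Theta_t^*$. There are dates $1=T_0^*<T_1^*<\dots<T^*_{m^*+1}=T+1$ such that $\Theta^*_t=\Sigma^*_j$ for $T^*_{j-1}\le t<T^*_j$. The jump sizes are $\eta_j=\|\Sigma^*_{j+1}-\Sigma^*_j\|_F$. We want to estimate $m^*\ge0$ and the dates $T_j^*$, and the means are nuisance parameters.

The procedure takes a lower bound $\Delta$ on the regime lengths, a lower bound $\eta$ on the $\eta_j$, and a bound $K$ on the number of mean jumps in $\Delta$ dates. Set
$$n=\lfloor\Delta/40\rfloor,\qquad k=K+\lceil\ell\rceil,\qquad R=\ell pk^{3/2}+\ell^2k^2,$$
and form two streams of differences,
$$Y_i=(X_{4i-2}-X_{4i-3})/\sqrt2,\qquad Y_i'=(X_{4i}-X_{4i-1})/\sqrt2 .$$
For $2n\le g\le T/4-2n$, let $\mathcal W_g=(g-2n,g+2n]$. With $C_1,C_2,C_3$ large absolute constants, the three stages are as follows.

**(i) Filtering.** In each window $\mathcal W_g$, let $J_0$ be the set of $i$ for which $\|Y_i\|_2^2$ exceeds its median over the window by at most $C_1(\sqrt{p\ell}+\ell)$. Let $H_{ii'}=(Y_i^\top Y_{i'})^2$ for $i\neq i'$, and $H_{ii}=0$. For $J\subset\mathcal W_g$, define
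$$\Omega(J)=\max|w^\top Hw'|,$$
where $w,w'$ range over contrasts with disjoint supports in $J$, each of size at most $2K$. Let $J_g$ be a largest subset of $J_0$ with $\Omega(J_g)\le C_2R$. Construct $J'_g$ from the second stream in the same way.

**(ii) Detection.** For $|\tau-g|\le n$, let
$$M_g(\tau)=\sum_{i\in(\tau-n,\tau]}\mathbf 1\{i,i+n\in J_g\}\,\big(Y_{i+n}Y_{i+n}^\top-Y_iY_i^\top\big),$$
and define $M'_g(\tau)$ likewise. Flag $g$ if $S_g:=\langle M_g(g),M'_g(g)\rangle\ge n^2\eta^2/2$. Split the flagged indices into groups at the gaps larger than $4n$. The number of groups is $\widehat m$.

**(iii) Dating.** Let $\widehat g$ maximize $S_g$ in the $j$-th group, and let $B=M'_{\widehat g}(\widehat g)$. If $S_{\widehat g}\ge np\sqrt K$, let $\varphi$ clip its argument to $[-C_3\ell\|B\|_F,C_3\ell\|B\|_F]$. Otherwise let $\varphi$ be the identity. Set $\widehat T_j=4\widehat\tau_j$, where $\widehat\tau_j$ maximizes
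$$U(\tau)=\sum_{i\in(\tau-n,\tau]}\mathbf 1\{i,i+n\in J_{\widehat g}\}\,\varphi\big(Y_{i+n}^\top BY_{i+n}-Y_i^\top BY_i\big)$$
over $|\tau-\widehat g|\le n/2$.

The constraint on $\Omega$, and the random partition used to exploit it in Lemma A.3, adapt the conditions on subset sums of Canonne et al. (2023). Estimating a direction on one half of the data and scanning the other half follows Wang and Samworth (2018) and Wang et al. (2021). Filtering each stream separately keeps the two streams independent. Discarding observations in pairs cancels the unknown baseline covariance, which need not be estimable in Frobenius norm.

## 3 Minimax properties

Throughout, $p\ge1$, $2\le\Delta\le T/3$, $0\le K\le\Delta$ and $0<\eta\le1/2$. Let $\mathcal P$ be the set of laws satisfying the following conditions.

**Assumption 1.** The $X_t$ are independent and Gaussian, and $\frac12I_p\preceq\Sigma_j^*\preceq2I_p$ for all $j$.

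**Assumption 2.** $T_j^*-T_{j-1}^*\ge\Delta$ for $1\le j\le m^*+1$, and $\eta\le\eta_j\le1$ for $1\le j\le m^*$.

**Assumption 3.** Among any $\Delta$ consecutive dates, at most $K$ satisfy $\mu_t\ne\mu_{t-1}$.

Bounded eigenvalues and bounded jumps are also assumed by Lin and Poignard (2026). Assumption 1 is more restrictive than their mixing and tail conditions. Assumption 3 places no restriction on the sizes or directions of the mean jumps, which may occur at adjacent dates or at a covariance break.

Define
$$\beta_{\rm stat}=p+\frac{pK^{3/2}}{\Delta}+\frac{K^2}{\Delta},\qquad h_0(\eta)=\frac1{\eta^2}+\frac{p^2}{\Delta\eta^4},$$
$$h^*(\eta)=h_0(\eta)+\min\Big\{K\sqrt{h_0(\eta)},\ \frac{K+p^{1/2}K^{3/4}}{\eta}\Big\}.$$
With $\theta=\Delta\eta^2/p$ and $K\ge1$, the two arguments of the minimum have the orders
$$\frac K\eta\Big(1+\frac p\theta\Big)^{1/2}\quad\text{and}\quad\frac K\eta\Big(1+\frac p{\sqrt K}\Big)^{1/2}.\tag{3.1}$$

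### 3.1 Upper bound

**Theorem 3.1.** *There are absolute constants $C_0$ and $C$ with the following property. If*
$$\Delta\eta^2\ge C_0\,\ell^2\beta_{\rm stat},\tag{3.2}$$
*then under every law in $\mathcal P$, with probability at least $1-1/T$,*

*(i) $\widehat m=m^*$;*

*(ii) $|\widehat T_j-T_j^*|\le C\ell^2h^*(\eta_j)$ for $j=1,\dots,m^*$.*

Each break is dated at the rate given by its own size. The input $\eta$ can be set to the smallest value allowed by (3.2), so only $\Delta$ and $K$ need to be known. The term $h_0$ is the cost of classifying observations along an estimated direction, and is present even when the mean is constant. Our main concern is the second term of $h^*$.

### 3.2 Lower bound

**Theorem 3.2.** *There are absolute constants $c_1,c_2>0$ with the following properties.*

*(i) Let $h=\min\{\Delta,\lfloor c_1h^*(\eta)/\log^{5/2}\Delta\rfloor\}$. For every estimator $\widehat T_1$, some law in $\mathcal P$ with $m^*=1$ and $\eta_1=\eta$ satisfies $\mathbb P(|\widehat T_1-T_1^*|\ge h/2)\ge1/4$.*

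*(ii) If $\Delta\eta^2\le c_2\beta_{\rm stat}/\log^5\Delta$, then for every test of $m^*=0$ against $m^*=1$, the worst-case errors of the two kinds over $\mathcal P$ sum to at least $1/2$.*

Condition (3.2) implies $h^*(\eta)\le\Delta$. The two theorems therefore determine the detection boundary and the localization rate up to powers of $\log T$. The boundary keeps the order $p$ that it has for centered data as long as $K\le\min\{\Delta^{2/3},\sqrt{p\Delta}\}$.

Dating can be affected much earlier. For example, take $\eta$ constant and $p=\Delta^{3/4}$. Ignoring logarithms, we obtain:

| Number $K$ of mean jumps | Minimax localization error |
|---|---|
| $K\le\Delta^{1/4}$ | $\Delta^{1/2}$ |
| $\Delta^{1/4}\le K\le\Delta^{1/2}$ | $K\Delta^{1/4}$ |
| $\Delta^{1/2}\le K\le\Delta^{5/6}$ | $K^{3/4}\Delta^{3/8}$ |
| $K\gg\Delta^{5/6}$ | detection is impossible |

The lower bound places the covariance break and the mean jumps in the same random subspace, whose dimension is of order $\theta+\sqrt K$ when this is smaller than $p$. The sizes of the jumps are chosen by moment matching, a classical device (Lepski et al., 1999; Comminges et al., 2021). Both hypotheses are then mixtures, and neither need be close to a Gaussian law. We compare them one observation at a time, showing that the other observations reveal too little about the subspace.

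## 4 Optimization and implementation

### 4.1 A polynomial-time filter

Only the search for $J_g$ is expensive, and we replace it by a randomized filter. Starting from $J_0$, delete one index at each of $100k$ steps. Among the sets visited, return one that minimizes the criterion $\lambda(J)$ defined as follows.

**(F1)** If $\sqrt n\le\ell^3p$, let $\lambda(J)=\max|x^\top Hx|$ over unit vectors $x$ that are supported in $J$ and sum to zero. For a maximizer $x$, delete $i$ with probability $x_i^2$.

**(F2)** If $\sqrt n>\ell^3p$, let $\widehat\Sigma$ be the average of $Y_iY_i^\top$ over $J$, and let $s_i(B)=\langle Y_iY_i^\top-\widehat\Sigma,B\rangle^2$. Set
$$\lambda(J)=\max_{B=B^\top,\ \|B\|_F=1}\Big\{\sum_{i\in J}s_i(B)-2|J|\,\mathrm{tr}(B\widehat\Sigma B\widehat\Sigma)\Big\}.$$
For a maximizer $B$, delete one of the $k$ indices with the largest scores $s_i(B)$, with probability proportional to its score.

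Rule (F1) adapts the spectral filtering of Canonne et al. (2023), and (F2) adapts the fourth-moment filter of Diakonikolas et al. (2019). The two streams use independent randomization, and in stage (iii) we now always clip. The procedure needs polynomially many arithmetic operations and eigendecompositions, for matrices of order at most $\max\{4n,p^2\}$. Define
$$\beta_{\rm comp}=p+\frac{pK}{\sqrt\Delta}+\frac{K^2}{\Delta}.$$

**Theorem 4.1.** *Suppose $\Delta\eta^2\ge C_0\ell^4\beta_{\rm comp}$ for a large absolute constant $C_0$. Then under every law in $\mathcal P$, with probability at least $1-1/T$, the modified procedure satisfies $\widehat m=m^*$ and*
$$|\widehat T_j-T_j^*|\le C\ell^2\Big\{h_0(\eta_j)+K\sqrt{h_0(\eta_j)}\Big\},\qquad j=1,\dots,m^*.$$

By (3.1), this is the minimax rate, up to logarithms, whenever $\Delta\eta_j^2\ge p\sqrt K$.

### 4.2 A low-degree lower bound

The two boundaries have different orders only if $K>\sqrt\Delta$ and the middle term of $\beta_{\rm comp}$ dominates. The next result concerns that term.

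**Theorem 4.2.** *Let $K\ge\sqrt\Delta$ and $q\ge1$, and suppose $\Delta\eta^2=\delta\,pK/(q\sqrt\Delta)$ with $\delta\le1/32$. Let $Q_0$ be the law of $T$ independent $\mathcal N(0,I_p)$ vectors. There is a mixture $Q_1$ of laws with $m^*=1$, which belong to $\mathcal P$ with prior probability at least $1-e^{-K/12}$, such that every polynomial $f$ of degree at most $q$ in the data satisfies*
$$|\mathbb E_{Q_1}f-\mathbb E_{Q_0}f|\le6\delta\sqrt{\mathrm{Var}_{Q_0}f}.$$

For polylogarithmic $q$, such a bound is a standard form of evidence for computational hardness (Kunisky et al., 2022). It is not a proof that every polynomial-time test fails. In the example of Section 3.2, it points to a computational threshold at $K=\Delta^{3/4}$, below the statistical threshold $\Delta^{5/6}$.

## 5 Concluding remarks

We determined, up to logarithms, how jumps in the mean limit the detection and dating of bounded covariance breaks in independent Gaussian data. The least favourable means make excursions that last a single date, so the lower bounds involving $K$ do not apply when the mean regimes are known to be long. We have not treated temporal dependence or sparse covariance matrices. The best polynomial-time localization rate for $\Delta\eta^2<p\sqrt K$ is also not determined here.

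## Appendix A Intermediary results

**Lemma A.1.** *Let $\xi_1,\dots,\xi_m$ be independent $\mathcal N(0,\Gamma_i)$ vectors with $\Gamma_i\preceq2I_p$. Fix numbers $|w_i|\le2$, vectors $\nu_i$ and a symmetric matrix $B$. Let*
$$\Phi=\sum_iw_i(\xi_i\xi_i^\top-\Gamma_i),\qquad Z=\sum_iw_i(\nu_i\xi_i^\top+\xi_i\nu_i^\top),\qquad\rho=\Big\|\sum_i\nu_i\nu_i^\top\Big\|_F.$$
*For $x\ge2$, each of the following bounds holds in $L^x$ norm and with probability at least $1-e^{-x}$:*
$$|\langle\Phi,B\rangle|\lesssim(\sqrt{mx}+x)\|B\|_F,\qquad\|\Phi\|_F\lesssim p\sqrt m+\sqrt{mx}+x,$$
$$|\langle Z,B\rangle|\lesssim\sqrt{x\rho}\,\|B\|_F,\qquad\|Z\|_F\lesssim\sqrt{\rho(p\sqrt m+x)}.$$

*Proof.* By Markov's inequality it suffices to bound the $L^x$ norms. The first bound is Bernstein's inequality for a Gaussian quadratic form. The variable $\langle Z,B\rangle$ is Gaussian with variance at most $32\sum_i\|B\nu_i\|_2^2\le32\rho\|B\|_F^2$.

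For the two norms, we use the inequality $\|f-\mathbb Ef\|_{L^x}\lesssim\sqrt x\,\big\|\|\nabla f\|_2\big\|_{L^x}$ for locally Lipschitz functions of a standard Gaussian vector (Pisier, 1986). We have $\mathbb E\|\Phi\|_F^2\lesssim mp^2$. The gradient of $\|\Phi\|_F$ is bounded by $C\|(\xi_1,\dots,\xi_m)\|_{\rm op}$, whose $L^x$ norm is $\lesssim\sqrt p+\sqrt m+\sqrt x$, and $\sqrt{px}\le p+x$. Finally, $\mathbb E\|Z\|_F^2\lesssim p\sum_i\|\nu_i\|_2^2\le p\sqrt m\,\rho$, and $\|Z\|_F$ is $C\sqrt\rho$-Lipschitz. ∎

We also use the inequality of Rudelson (1999), in the form given by symmetrization and the noncommutative Khintchine inequality. Let $y_i\in\mathbb R^N$ be independent and $x\ge\max\{2,\log N\}$. Put $\sigma^2=\|\sum_i\mathbb Ey_iy_i^\top\|_{\rm op}$ and $\varsigma=\|\max_i\|y_i\|_2\|_{L^{2x}}$. With probability at least $1-e^{-x}$,
$$\Big\|\sum_i(y_iy_i^\top-\mathbb Ey_iy_i^\top)\Big\|_{\rm op}\lesssim\sqrt x\,\varsigma\sigma+x\varsigma^2.\tag{A.1}$$

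**Conventions for the upper bounds.** Both signal conditions imply (3.2), because $K\le\Delta$. Under (3.2) we have $\Delta\ge C_0\ell^2$ and $R\lesssim\ell^2\Delta\beta_{\rm stat}$. Hence
$$n\ell p+R\le c\,n^2\eta^2,\tag{A.2}$$
where $c$ is as small as we wish. In particular $p\le n$, $\ell k\le\sqrt c\,n$, and $n$ exceeds any given constant.

Let $\tau_j=\lceil T_j^*/4\rceil$. Consecutive $\tau_j$ are more than $8n$ apart. Fix a window $\mathcal W=\mathcal W_g$. Put $D=\Sigma^*_{j+1}-\Sigma^*_j$ if $\tau_j\in\mathcal W$, and $D=0$ if there is no such $j$. Let $d=\|D\|_F$.

Write $Y_i=\nu_i+\xi_i$ with $\xi_i\sim\mathcal N(0,\Gamma_i)$. Within the window, $\|\Gamma_i-\Gamma_{i'}\|_F\le d\le1$, and $O=\{i:\nu_i\ne0\}$ has at most $K$ elements. Let $\rho(S)=\|\sum_{i\in S}\nu_i\nu_i^\top\|_F$, which increases with $S$. The same notation applies to the second stream. "With high probability" (w.h.p.) means with probability at least $1-CT^{-4}$, which allows a union bound over the windows.

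Call a vector indexed by one stream *sparse* if its entries lie in $\{0,\pm1\}$ and at most $300k$ are non-zero. For a sparse vector $u$ and a sparse contrast $w$, set
$$E_{u,w}=\sum_iu_i(Y_iY_i^\top-\xi_i\xi_i^\top)+\sum_iw_i\xi_i\xi_i^\top,\qquad A_u=\sum_iu_i\nu_i\nu_i^\top.$$

**Lemma A.2.** *W.h.p., the following holds for all such matrices $E=E_{u,w}$ and $E'=E_{u',w'}$, and all $\rho\ge\max\{\sqrt R,\rho(\mathrm{supp}\,u),\rho(\mathrm{supp}\,u')\}$. First,*
$$\|E\|_F\lesssim\rho+p\sqrt k,\qquad|\langle E,D\rangle|\lesssim\rho d.$$
*Second, if $E$ and $E'$ involve disjoint sets of observations, then*
$$|\langle E,E'\rangle-\langle A_u,A_{u'}\rangle|\lesssim R^{1/4}\rho^{3/2},\qquad\text{and hence}\qquad|\langle E,E'\rangle|\lesssim\rho^2.$$

*Proof.* There are at most $e^{Ck\ell}$ choices of the four vectors, so we apply Lemma A.1 with $x$ a large multiple of $k\ell$. Let $F=p\sqrt k+k\ell$. Then $xF\asymp R$ and $x\lesssim\sqrt R\le\rho$.

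Write $E=A_u+G+\Phi+Z$, where $G=\sum_iw_i\Gamma_i$, and $\Phi$ and $Z$ are as in Lemma A.1 with weights $w$ and $u$ respectively. Since $w$ is a contrast,
$$\|A_u\|_F\le\rho,\qquad\|G\|_F\lesssim k,\qquad\|\Phi\|_F\lesssim F,\qquad\|Z\|_F\lesssim\sqrt{\rho F}.$$
For a matrix $B$ independent of the observations in $E$, we have $|\langle\Phi,B\rangle|\lesssim x\|B\|_F$. Moreover, each of $G,\Phi,Z$ has inner product $\lesssim\sqrt{x\rho}\|B\|_F$ with $B$. This proves the first two claims.

Now expand $\langle E,E'\rangle-\langle A_u,A_{u'}\rangle$. The term $\langle\Phi,\Phi'\rangle$ is $\lesssim xF\asymp R$. Up to exchanging $E$ and $E'$, every other term pairs one of $G,\Phi,Z$ with one of $A_{u'},G',Z'$. Conditioning on the latter bounds it by $C\sqrt{x\rho}\,(\rho+\sqrt{\rho F})\lesssim R^{1/4}\rho^{3/2}$. ∎

**Lemma A.3.** *W.h.p., $\mathcal W\setminus O\subset J_0$ and $\Omega(\mathcal W\setminus O)\le C_2R$. Moreover, every $J\subset J_0$ with $|\mathcal W\setminus J|\le101k$ satisfies $\rho(J)^2\lesssim R+\Omega(J)$.*

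*Proof.* Let $s=\sqrt{p\ell}+\ell$. W.h.p., $|\|\xi_i\|_2^2-\mathrm{tr}\,\Gamma_i|\lesssim s$ and $|\nu_i^\top\xi_i|\lesssim\sqrt\ell\,\|\nu_i\|_2$ for all $i$. The traces differ by at most $\sqrt p$, and most indices lie outside $O$. So the median is within $Cs$ of every $\|\xi_i\|_2^2$. It follows that $J_0\supset\mathcal W\setminus O$ and that $\|\nu_i\|_2^2\lesssim s$ on $J_0$. Thus $\sum_{i\in J_0}\|\nu_i\|_2^4\lesssim Ks^2\lesssim R$.

For contrasts with disjoint supports, $w^\top Hw'=\langle E_{w,w},E_{w',w'}\rangle$. Lemma A.2 with $\rho=\sqrt R$ gives the bound on $\Omega(\mathcal W\setminus O)$.

Averaging over a uniformly random partition shows that $J\cap O$ splits into sets $S_1,S_2$ with
$$\sum_{i\in S_1,\,i'\in S_2}(\nu_i^\top\nu_{i'})^2\ge\frac14\Big(\rho(J)^2-\sum_{i\in J}\|\nu_i\|_2^4\Big).$$
Complete the indicators of $S_1$ and $S_2$ to disjoint contrasts $w,w'$ by placing entries $-1$ in $J\setminus O$. The left-hand side is then $\langle A_w,A_{w'}\rangle$. Lemma A.2 gives
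$$\rho(J)^2\lesssim R+\Omega(J)+R^{1/4}\rho(J)^{3/2},$$
and Young's inequality absorbs the last term. ∎

The remaining lemmas serve the lower bound.

**Lemma A.4.** *Let $L\ge1$ be an integer, and let $a,b>0$ satisfy $\epsilon:=2aL^2/b\le1/2$. There are probability measures $\pi_0$ on $\{0\}\cup[a,b]$ and $\pi_1$ on $[a,b]$ with equal moments up to order $L$, such that $\pi_0(\{0\})\ge1-\epsilon$ and $\pi_1(\{a\})\ge1-\epsilon$.*

*Proof.* For a polynomial $f$ of degree at most $L$, A. Markov's inequality states that $\sup_{[0,b]}|f'|\le2L^2b^{-1}\sup_{[0,b]}|f|$. So $f$ oscillates by at most $\epsilon\sup_{[0,b]}|f|$ on $[0,a]$. Hence $\sup_{[0,b]}|f|\le2\sup_{[a,b]}|f|$, and $|f(a)-f(0)|\le2\epsilon\sup_{[a,b]}|f|$.

By the Hahn–Banach and Riesz theorems, $f(a)-f(0)=\int f\,d\sigma$ for all such $f$, where $\sigma$ is a signed measure on $[a,b]$ of total variation at most $2\epsilon$. Its total mass is zero, so $\sigma_+$ and $\sigma_-$ have the same mass, which is at most $\epsilon$. Normalize $\delta_0+\sigma_+$ and $\delta_a+\sigma_-$. ∎

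**Lemma A.5.** *Let $r\le p$, and let $V,V'$ be independent uniform $p\times r$ matrices with orthonormal columns. Then $\omega=\|V^\top V'\|_F^2$ satisfies, for all $y\ge0$,*
$$\mathbb E\big[e^{p\omega/24}\mathbf 1\{\omega>y\}\big]\le2^{r^2/2}e^{-py/24}.$$

*Proof.* Write a standard Gaussian $p\times r$ matrix as $G=V(G^\top G)^{1/2}$, with independent factors. Then $\mathbb E[G\mid V]=\gamma V$, where $r\gamma$ is the expected sum of the singular values of $G$. The expected sums of their squares and fourth powers are $pr$ and $pr(p+r+1)$. Hölder's inequality gives $\gamma^2\ge p^2/(p+r+1)\ge p/3$. By Jensen's inequality,
$$\mathbb Ee^{p\omega/12}\le\mathbb E\exp(\|G^\top V'\|_F^2/4)=2^{r^2/2},$$
and the claim follows. ∎

**Lemma A.6.** *Let $V,V'$ be independent and identically distributed, and let $\gamma_1,\gamma_2$ be probability measures. Let $f_V\in L^2(\gamma_1)$ be non-negative with integral at most one, and let $g_V\in L^2(\gamma_2)$. Put $\kappa=\langle g_V,g_{V'}\rangle_{L^2}$. For every $\delta\ge0$,*
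$$\big\|\mathbb E[f_V\otimes g_V]\big\|_{L^1}\le\sqrt\delta+\Big(\mathbb E\big[\langle f_V,f_{V'}\rangle_{L^2}\,\kappa\,\mathbf 1\{\kappa>\delta\}\big]\Big)^{1/2}.$$

*Proof.* For fixed $x$, the $L^1(\gamma_2)$ norm of $\mathbb E[f_V(x)g_V]$ is at most its $L^2(\gamma_2)$ norm, which equals
$$\big(\mathbb E[f_V(x)f_{V'}(x)\kappa]\big)^{1/2}\le\sqrt\delta\,\mathbb Ef_V(x)+\big(\mathbb E[f_V(x)f_{V'}(x)\kappa\mathbf 1\{\kappa>\delta\}]\big)^{1/2}.$$
Integrate in $x$ and apply Jensen's inequality. ∎

## Appendix B Proofs

### B.1 Proof of Theorem 3.1

By Lemma A.3, the set $\mathcal W\setminus O$ is feasible in stage (i). So $|\mathcal W\setminus J_g|\le K$ and $\rho(J_g)\lesssim\sqrt R$, w.h.p. Until the last paragraph of the proof, we use only that each set is computed from its own stream and that, w.h.p., $J=J_g$ and $J=J_g'$ satisfy
$$|\mathcal W\setminus J|\le101k,\qquad\rho(J)\le\bar\rho,\qquad\text{where }\sqrt R\le\bar\rho\le c\,n\max\{\eta,d\}.\tag{B.1}$$
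Here $\bar\rho$ is deterministic and $c$ is small. All bounds are proved for each fixed $g$, so they also hold at $\widehat g$.

Let $M^0(\tau)=\sum_{i\in(\tau-n,\tau]}(\xi_{i+n}\xi_{i+n}^\top-\xi_i\xi_i^\top)$. Then
$$M^0(\tau)=\psi(\tau)D+\Phi(\tau),\qquad M_g(\tau)=M^0(\tau)+E(\tau),$$
where $\Phi(\tau)$ is centered and $0\le\psi(\tau)\le n$. If $\tau_j\in\mathcal W$, then $\psi(\tau)$ is within one of $(n-|\tau-\tau_j|)_+$. The matrix $E(\tau)$ has the form $E_{u,w}$, with $u$ supported in $J_g\cap O$ and $w$ supported on the discarded pairs. Primes refer to the second stream, and we omit the argument when $\tau=g$.

***Proof of point (i).*** By Lemmas A.1 and A.2, for each stream,
$$|\langle\Phi+E,D\rangle|\lesssim(\sqrt{n\ell}+\bar\rho)d,\qquad\|\Phi\|_F+\|E\|_F\lesssim p\sqrt n+\sqrt{n\ell}+\bar\rho.\tag{B.2}$$
Write
$$\langle\Phi+E,\Phi'+E'\rangle=\langle\Phi+E,\Phi'\rangle+\langle\Phi,E'\rangle+\langle E,E'\rangle.$$
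Lemma A.1 bounds the first term conditionally on the first stream, and the second term conditionally on the second stream. Lemma A.2 bounds the third. The total is
$$\lesssim\sqrt{n\ell}\,\big(p\sqrt n+\sqrt{n\ell}+\bar\rho\big)+\bar\rho^2.$$
With (A.2), (B.1) and (B.2), this yields
$$|S_g-\psi\psi'd^2|\le n^2\max\{\eta,d\}^2/100.\tag{B.3}$$
So a window containing no $\tau_j$ is not flagged, whereas $S_{\tau_j}\ge0.98\,n^2\eta_j^2$. Every flagged index is within $2n$ of some $\tau_j$, and the $\tau_j$ are more than $8n$ apart. There is therefore exactly one group per change point.

***Proof of point (ii).*** Take $g=\widehat g$ in the $j$-th group, so that $d=\eta_j$. By (B.3), $S_g\asymp n^2d^2$ and $\psi,\psi'\ge0.97n$. Hence $|g-\tau_j|\le n/10$. By (B.2), the matrix $B=\psi'D+\Phi'+E'$ satisfies
$$\langle D,B\rangle\ge nd^2/2,\qquad\|B\|_F\lesssim nd+p\sqrt n\lesssim nd^2\sqrt{h_0(d)}.$$

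Let $U^0(\tau)=\langle M^0(\tau),B\rangle$ and $\mathcal E=\max_\tau|U(\tau)-U^0(\tau)|$. If $h=|\tau-\tau_j|$, then $M^0(\tau_j)-M^0(\tau)$ involves at most $3h$ observations, with coefficients bounded by two. Applying Lemma A.1 conditionally on $B$ gives, uniformly in $\tau$,
$$U^0(\tau_j)-U^0(\tau)\ge(h-2)\langle D,B\rangle-C(\sqrt{h\ell}+\ell)\|B\|_F.$$
Since $U(\widehat\tau_j)\ge U(\tau_j)$ and $h_0(d)\ge1$, we deduce
$$|\widehat\tau_j-\tau_j|\lesssim\ell\,h_0(d)+\mathcal E/(nd^2).$$

*With clipping.* W.h.p., every term of $U^0(\tau)$ is at most $C_3\ell\|B\|_F$ in absolute value. The sums $U(\tau)$ and $U^0(\tau)$ then differ only in the pairs that meet $O$ or $\mathcal W\setminus J_g$, of which there are at most $102k$. So $\mathcal E\lesssim k\ell\|B\|_F$, and
$$|\widehat\tau_j-\tau_j|\lesssim\ell^2\Big\{h_0(d)+K\sqrt{h_0(d)}\Big\}.\tag{B.4}$$

*Without clipping.* Here $U(\tau)-U^0(\tau)=\langle E(\tau),\psi'D+\Phi'+E'\rangle$. Lemma A.2, together with Lemma A.1 conditionally on the first stream, gives
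$$\mathcal E\lesssim n\bar\rho d+\sqrt{n\ell}\,(\bar\rho+p\sqrt k)+\bar\rho^2\lesssim n\bar\rho d.$$
The last step uses $\sqrt{n\ell p}\le nd$ and $\sqrt{pk}\le\sqrt R\le\bar\rho$. Therefore
$$|\widehat\tau_j-\tau_j|\lesssim\ell\,h_0(d)+\bar\rho/d.\tag{B.5}$$

Finally, take $\bar\rho\asymp\sqrt R$ and let $\theta_j=\Delta d^2/p$. If the procedure clips, then $\sqrt K\lesssim\theta_j$, and (B.4) is $\lesssim\ell^2h^*(d)$ by (3.1). Otherwise $\sqrt K\gtrsim\theta_j\ge C_0\ell^2$. Then $k\lesssim K$ and $\bar\rho\lesssim\ell(K+p^{1/2}K^{3/4})$, so (B.5) is $\lesssim\ell^2h^*(d)$ by (3.1). ∎

### B.2 Proof of Theorem 3.2

Let $h$ be as in point (i). We may assume $h\ge1$. Let $n_0\in\{0,\Delta\}$ and $L=\lceil\log_2(100\Delta)\rceil$.

For a rank $r\le p$ to be chosen, let $a=\eta/\sqrt r$, and let $V$ be as in Lemma A.5. With $\zeta_t\sim\mathcal N(0,I_p)$, $z_t\sim\mathcal N(0,I_r)$ and all variables independent, set
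$$X_t=\zeta_t+\sqrt{\alpha_t}\,Vz_t.$$
Here $\alpha_t=a$ for $t\le n_0$, and $\alpha_t=0$ for $t>n_0+h$. On $(n_0,n_0+h]$, the $\alpha_t$ have a law $\pi_0$ on $[0,\infty)$ or a law $\pi_1$ on $[a,\infty)$. Call the resulting laws of the data $Q_0$ and $Q_1$.

Under $Q_0$, regard the covariance as $I_p+aVV^\top$ up to date $n_0$ and $I_p$ afterwards. On $(n_0,n_0+h]$, regard $\sqrt{\alpha_t}Vz_t$ as a mean drawn from a prior. Under $Q_1$, regard the covariance as $I_p+aVV^\top$ up to date $n_0+h$, with means drawn from $\mathcal N(0,(\alpha_t-a)VV^\top)$ on $(n_0,n_0+h]$. All other means are zero, and $\|aVV^\top\|_F=\eta$.

We claim that $r,\pi_0,\pi_1$ can be chosen so that
$$\|Q_0-Q_1\|_{L^1}\le\tfrac14,\quad\text{and Assumption 3 fails with prior probability at most }\tfrac1{25}.\tag{B.6}$$
All densities below are relative to the standard Gaussian measure, and $\omega$ is as in Lemma A.5. By (3.1), one of the following two cases occurs, with $c$ as small as we wish when $c_1$ is small.

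**Case 1: $h\le c\,\eta^{-2}(1+p/\theta)$.** Take $\pi_0=\delta_0$ and $\pi_1=\delta_a$, so that the mean is zero. Apply Lemma A.6 with $f_V$ the density of the first $n_0$ observations, and $g_V$ the density of the next $h$ observations under $Q_1$, minus one. The inner product of two single-observation densities is
$$\det(I_r-a^2V^\top V'V'^\top V)^{-1/2}\le e^{a^2\omega}.$$
Thus $\langle f_V,f_{V'}\rangle\le e^{\Delta a^2\omega}$ and $\kappa\le e^{ha^2\omega}-1$. Take $\delta=e^{0.01}-1$.

If $48\theta>p$, choose $r=1$. Then $ha^2\omega\le49c\le0.01$, and the second term in Lemma A.6 vanishes.

Otherwise choose $r=\lceil48\theta\rceil\le p$, so that $2\Delta a^2\le p/24$. By Lemma A.5, the square of the second term is at most $2^{r^2/2}\exp\{-p/(2400ha^2)\}$. Since $h\le\Delta$,
$$\frac{ha^2r^2}{p}=\frac{h\eta^2r}{p}\le(48\theta+1)\min\Big\{\theta,\frac{2c}\theta\Big\}\le96c+\sqrt{2c}.$$
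The second term is therefore at most $0.1$ for small $c$, and (B.6) follows.

**Case 2: $K\ge1$ and $h\le cK\eta^{-1}L^{-5/2}\{1+p/(\theta+\sqrt K)\}^{1/2}$.**

*Choice of the priors.* Let $C_*$ be a large absolute constant and $r_0=\lceil C_*(\theta+\sqrt K)\rceil$.

- If $r_0>p$, take $r=1$ and $b=1/4$.
- If $r_0\le p$, take $r=r_0$ and $b^2=p/(C_*r^2L)$.

In both situations $b/a\gtrsim\eta^{-1}L^{-1/2}\{1+p/(\theta+\sqrt K)\}^{1/2}$. So $h\le Kb/(100aL^2)$ once $c$ is small.

If $2h\le K$, take $\pi_0=\pi_1=\delta_a$. Then $Q_0=Q_1$, and the mean has at most $h+1\le K$ jumps, which proves (B.6).

Otherwise $\epsilon=2aL^2/b\le K/(50h)<1/25$, and we take $\pi_0,\pi_1$ from Lemma A.4. The expected number of non-zero means is at most $K/50$, and each creates at most two jumps. Markov's inequality gives the second half of (B.6).

*Replacing one observation.* Pass from $Q_0$ to $Q_1$ by changing the law of one $\alpha_t$ at a time. It suffices to show that each step costs at most $11\cdot2^{-L}$ in $L^1$, since $11h2^{-L}\le0.11$.

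Fix the date $t$ being changed. If $r_0\le p$, define the events
$$\mathcal G=\Big\{\Big\|\sum_{s\ne t}\alpha_s^2z_sz_s^\top\Big\|_{\rm op}\le\frac p{60}\Big\},\qquad\mathcal G_t=\Big\{b^2\|z_t\|_2^2\le\frac p{60}\Big\}.$$
The number of $s$ with $\alpha_s>a$ exceeds $K+L$ with probability at most $e^{K/50}2^{-K-L}\le2^{-L}$. For any $m$ given vectors $z_s$, we have $\|\sum z_sz_s^\top\|_{\rm op}\lesssim m+r+L$ with probability at least $1-2^{-L}$. Hence, with probability at least $1-4\cdot2^{-L}$, the quantities in $\mathcal G$ and $\mathcal G_t$ are
$$\lesssim b^2(K+L+r)+a^2(\Delta+r+L)\lesssim p/C_*,$$
with constants independent of $C_*$. We used $K\le r^2$, $a^2\Delta=\theta p/r$, $L\le4\Delta$ and $a^2r\le1\le p/C_*$. So $\mathbb P(\mathcal G\cap\mathcal G_t)\ge1-4\cdot2^{-L}$ for large $C_*$. If $r_0>p$, let both events be the whole space.

Restricting both laws to $\mathcal G\cap\mathcal G_t$ costs at most $8\cdot2^{-L}$. The difference of the restricted densities is $\mathbb E[f_V\otimes g_V]$. Here $f_V$ is the sub-probability density of $(X_s)_{s\ne t}$ on $\mathcal G$ given $V$, and
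$$g_V(y)=\int\mathbb E\Big[\mathbf 1_{\mathcal G_t}\exp\big(\sqrt\alpha\,y^\top Vz_t-\alpha\|z_t\|_2^2/2\big)\,\Big|\,V\Big](\pi_1-\pi_0)(d\alpha).$$

In the next two displays, primes denote independent copies, and expectations are conditional on $V,V'$. The densities of $\mathcal N(x,I)$ and $\mathcal N(x',I)$ have inner product $e^{x^\top x'}$. Let $m_i=\int\alpha^i\,d(\pi_1-\pi_0)$. Then $m_i=0$ for $i\le L$, and $m_i^2\le4^{-L}(2b)^{2i}$ for $i>L$. Since $\mathcal G_t$ is symmetric in $z_t$,
$$\kappa=\sum_{i>L}\frac{m_i^2}{(2i)!}\,\mathbb E\big[\mathbf 1_{\mathcal G_t}\mathbf 1_{\mathcal G_t'}(z_t^\top V^\top V'z_t')^{2i}\big]\le4^{-L}\,\mathbb E\big[\mathbf 1_{\mathcal G_t}\exp(2b^2\|V'^\top Vz_t\|_2^2)\big].$$
If $b^2\omega\le1/8$, this is at most $4^{-L}(1-4b^2\omega)^{-1/2}\le\delta:=\sqrt2\,4^{-L}$. When $r_0>p$, that condition always holds, so the second term in Lemma A.6 vanishes.

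Suppose now that $r_0\le p$. The definition of $\mathcal G_t$ gives $\kappa\le4^{-L}e^{p\omega/30}$. The variables $(\alpha_s)_{s\neq t}$ have the same law before and after the step, so by convexity of the $L^1$ norm we may fix their values. Then
$$\langle f_V,f_{V'}\rangle\le\mathbb E\Big[\mathbf 1_{\mathcal G}\exp\Big(\sum_{s\ne t}\alpha_sz_s^\top V^\top V'z_s'\Big)\Big]=\mathbb E\Big[\mathbf 1_{\mathcal G}\exp\Big(\frac12\sum_{s\ne t}\alpha_s^2\|V'^\top Vz_s\|_2^2\Big)\Big]\le e^{p\omega/120}.$$
By Lemma A.5, the square of the second term in Lemma A.6 is at most
$$4^{-L}\,2^{r^2/2}\exp\{-p/(192b^2)\}\le4^{-L}.$$
The step thus costs at most $(8+2^{1/4}+1)2^{-L}\le11\cdot2^{-L}$. This proves (B.6).

***Proof of point (i).*** Take $n_0=\Delta$ and condition both priors on Assumption 3. They are then supported in $\mathcal P$, with $T_1^*=\Delta+1$ and $T_1^*=\Delta+h+1$ respectively. By (B.6), the two laws of the data are within total variation $1/8+2/25<1/2$. Under one of them, any estimator errs by at least $h/2$ with probability at least $1/4$.

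***Proof of point (ii).*** Let $x=\beta_{\rm stat}/(3\Delta\eta^2)$, which is at least one for small $c_2$. We check that $h^*(\eta)\ge\Delta\sqrt x$ by considering the largest term of $\beta_{\rm stat}$.

- If it is $p$, then $h_0\ge\Delta x^2$.
- If it is $K^2/\Delta$, then both arguments of the minimum in $h^*$ are at least $K/\eta\ge\Delta\sqrt x$.
- If it is $pK^{3/2}/\Delta$, then $p^{1/2}K^{3/4}/\eta\ge\Delta\sqrt x$. Also $K\sqrt{h_0}\ge pK/(\sqrt\Delta\,\eta^2)\ge\Delta x$, because $K\le\Delta$.

For small $c_2$, this forces $h=\Delta$. Take $n_0=0$. After conditioning as above, the priors are supported on laws in $\mathcal P$ with $m^*=0$ and $m^*=1$ respectively, and the two laws of the data are within total variation $1/2$. ∎

### B.3 Proof of Theorem 4.1

We show that, w.h.p., the returned set satisfies
$$\Omega(J)\lesssim K\big(\ell^4p\sqrt n+\ell^2k+nd^2\big).\tag{B.7}$$
Lemma A.3, the signal condition and $K\le cn$ then give (B.1). The theorem follows from the proof in Section B.1, up to (B.4).

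For each rule we define *bad* sets, from which a deletion hits $O$ with conditional probability at least $1/10$. There can be at most $K\le k$ hits. So all the visited sets are bad with probability at most $\mathbb P\{\mathrm{Bin}(100k,1/10)\le k\}\le e^{-4k}\le T^{-4}$.

Let $\bar\Gamma$ be the average of $\Gamma_i$ over $\mathcal W$, and let $\chi_i=\xi_i\xi_i^\top-\bar\Gamma$. Then $\mathbb E\langle\chi_i,B\rangle^2\le9\|B\|_F^2$ for symmetric $B$. By Lemma A.1 and (A.1), w.h.p.,
$$\max_i\|\chi_i\|_F\lesssim p\ell,\qquad\sup_{\|B\|_F=1}\Big|\sum_{i\in\mathcal W}\big(\langle\chi_i,B\rangle^2-\mathbb E\langle\chi_i,B\rangle^2\big)\Big|\lesssim\ell^{3/2}p\sqrt n+\ell^3p^2.\tag{B.8}$$

***Rule (F1).*** For fixed disjoint $I_1,I_2\subset\mathcal W$, let $G=(\langle\chi_i,\chi_{i'}\rangle)_{i\in I_1,i'\in I_2}$. Conditionally on the observations in $I_2$, its rows are independent. By (B.8) and Lemma A.1, we may apply (A.1) to them with $\sigma^2\lesssim n(n+\ell^3p^2)$ and $\varsigma\lesssim\sqrt n\,p\ell^2$. This gives
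$$\|G\|_{\rm op}\lesssim n+\ell^{5/2}p\sqrt n\lesssim\ell^3p\sqrt n.$$
By repeated bisection of $\mathcal W$, the matrix $H^\chi=(\langle\chi_i,\chi_{i'}\rangle\mathbf 1\{i\ne i'\})$ is a sum of $O(\ell)$ block-diagonal matrices with blocks of the form $\left(\begin{smallmatrix}0&G\\G^\top&0\end{smallmatrix}\right)$. Hence $\|H^\chi\|_{\rm op}\lesssim\ell^4p\sqrt n$, w.h.p.

For a unit vector $x$ with zero sum that is supported outside $O$,
$$x^\top Hx=x^\top H^\chi x-\sum_ix_i^2\big(2\langle\chi_i,\bar\Gamma\rangle+\|\bar\Gamma\|_F^2\big),$$
and the last sum is $\lesssim p\ell$. So $\lambda(\mathcal W\setminus O)\le\Lambda:=C\ell^4p\sqrt n$.

Call $J$ bad if $\lambda(J)\ge2\Lambda$. The maximizer $x$ is an eigenvector of the compression of $H$ to the zero-sum vectors supported in $J$. Let $y$ be its orthogonal projection on those supported in $J\setminus O$, and let $z=x-y$. Then
$$\lambda(J)\|y\|_2^2=|y^\top Hx|\le\Lambda\|y\|_2^2+\lambda(J)\|y\|_2\|z\|_2.$$
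For bad $J$, this gives $\|y\|_2\le2\|z\|_2$, so $\|z\|_2^2\ge1/5$. On the other hand,
$$\|z\|_2^2=\sum_{i\in O}x_i^2+\frac{(\sum_{i\in O}x_i)^2}{|J\setminus O|}\le2\sum_{i\in O}x_i^2.$$
The deletion therefore hits $O$ with probability at least $1/10$. W.h.p. the returned set has $\lambda(J)<2\Lambda$, and $\Omega(J)\le2K\lambda(J)$ gives (B.7).

***Rule (F2).*** Let $\Lambda=\ell^3p\sqrt n+\ell^2k+nd^2$. The signal condition gives $\ell^2k\le n$, so $\Lambda\le3n$. Below, $B$ is any symmetric matrix with $\|B\|_F=1$.

By Lemma A.1 and a union bound, w.h.p. every signed sum of $m$ of the $\chi_i$ has norm $\lesssim p\sqrt m+m\ell$. So the $m$-th largest value of $|\langle\chi_i,B\rangle|$ is $\lesssim p/\sqrt m+\ell$. Consequently,
$$\sum_{i\in S}\langle\chi_i,B\rangle^2\lesssim\ell p^2+\ell^2k\le\Lambda\qquad\text{whenever }|S|\le102k.\tag{B.9}$$
Moreover, $\sum_{i\in\mathcal W}\mathbb E\langle\chi_i,B\rangle^2=2|\mathcal W|\,\mathrm{tr}(B\bar\Gamma B\bar\Gamma)+O(nd^2)$, since the terms linear in $\Gamma_i-\bar\Gamma$ cancel. For any visited set $J$, the set $I=J\setminus O$ omits at most $102k$ indices. By (B.8), (B.9) and Lemma A.1,
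$$\Big\|\sum_{i\in I}\chi_i\Big\|_F\lesssim\Lambda,\qquad\Big|\sum_{i\in I}\langle\chi_i,B\rangle^2-2|J|\,\mathrm{tr}(B\bar\Gamma B\bar\Gamma)\Big|\lesssim\Lambda.\tag{B.10}$$

Let $\Xi(B)=\sum_{i\in J\cap O}s_i(B)$, $\Xi=\max_B\Xi(B)$ and $e=\|\widehat\Sigma-\bar\Gamma\|_F$. The matrices $Y_iY_i^\top-\widehat\Sigma$ sum to zero over $J$. So (B.10) and the Cauchy–Schwarz inequality give $ne\lesssim\Lambda+\sqrt{K\Xi}$.

For $i\in I$, we have $s_i(B)=\langle\chi_i+\bar\Gamma-\widehat\Sigma,B\rangle^2$. Using (B.10), and then $K\le\Lambda\le3n$ and $K\le cn$, we obtain
$$\Big|\sum_{i\in J}s_i(B)-2|J|\,\mathrm{tr}(B\widehat\Sigma B\widehat\Sigma)-\Xi(B)\Big|\le C(\Lambda+ne+ne^2)\le C'\Lambda+\frac\Xi{10}.\tag{B.11}$$
By (B.9), any $2k$ scores with indices in $I$ also sum to at most $C'\Lambda+\Xi/10$.

Call $J$ bad if $\Xi\ge20C'\Lambda$. By (B.11), the maximizer $B$ then has $\Xi(B)\ge0.7\,\Xi$. The $k$ largest scores sum to at least $\Xi(B)$, and those in $I$ contribute at most $0.15\,\Xi$. So the deletion hits $O$ with probability at least $1/2$.

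W.h.p. some visited set is not bad, and it has $\lambda\lesssim\Lambda$ by (B.11). The same bound holds for the returned set, which thus has $\Xi\lesssim\Lambda$ by (B.11). For a contrast $w$ supported in this set with at most $2K$ non-zero entries,
$$\Big\|\sum_iw_iY_iY_i^\top\Big\|_F^2\le2K\max_B\sum_{i:\,w_i\ne0}s_i(B)\lesssim K\Lambda.$$
This proves (B.7). ∎

### B.4 Proof of Theorem 4.2

We use a mixture whose average covariance is the identity, as in Diakonikolas and Kane (2021), and the Hermite calculation for a hidden direction, as in Mao and Wein (2021).

Let $\epsilon=K/(4\Delta)$ and $b=\eta/\epsilon$, and let $v$ be uniform on the unit sphere. For $t\le\Delta$, set $\Theta_t^*=I_p-\eta vv^\top$ and $\mu_t=\iota_t\sqrt b\,z_tv$, with independent $\iota_t\sim\mathrm{Bernoulli}(\epsilon)$ and $z_t\sim\mathcal N(0,1)$. For $t>\Delta$, set $\Theta_t^*=I_p$ and $\mu_t=0$. By Chernoff's bound, $\sum_t\iota_t\le K/2$ with probability at least $1-e^{-K/12}$. The law then belongs to $\mathcal P$.

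Given $v$, the observations are independent, and they are standard Gaussian orthogonally to $v$. For $t\le\Delta$, the variable $v^\top X_t$ is a mixture of laws $\mathcal N(0,1+\alpha)$, where $\alpha=b\iota_t-\eta$. We have $\mathbb E\alpha=0$, $|\alpha|\le b$ and $\mathbb E\alpha^2\le\epsilon b^2$. Its normalized Hermite moments $\gamma_i$ vanish for odd $i$ and for $i=2$, and
$$\gamma_{2i}^2=\binom{2i}{i}4^{-i}(\mathbb E\alpha^i)^2\le\epsilon^2b^{2i},\qquad i\ge2.$$

The normalized Hermite tensor of order $i$ of $X_t$ has conditional mean $\gamma_iv^{\otimes i}$. So the squared $Q_1$-expectations of the orthonormal Hermite polynomials of degree at most $q$ sum to
$$\mathcal A=\sum_{i_1+\dots+i_\Delta\le q/2}\ \prod_{t=1}^\Delta\gamma_{2i_t}^2\ \mathbb E(v^\top v')^{2(i_1+\dots+i_\Delta)},$$
where $v'$ is an independent copy of $v$. For $2m\le q$, we have $\mathbb E(v^\top v')^{2m}\le(q/p)^m$. Put $x=b^2q/p=16\delta\sqrt\Delta/K$, which is at most $1/2$. Then
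$$\mathcal A\le\Big(1+\epsilon^2\sum_{i\ge2}x^i\Big)^\Delta\le\exp(2\Delta\epsilon^2x^2)=e^{32\delta^2}\le1+36\delta^2.$$
The constant polynomial contributes one to $\mathcal A$. Expanding $f$ in the Hermite basis and applying the Cauchy–Schwarz inequality gives the result. ∎
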